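\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cU}{{\cal U}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\cE}{{\cal E}}
\newcommand{\Lp}{{\cal L}}
\newcommand{\Le}{\widehat{\cal L}}
\newcommand{\ol}{\overline{\lambda}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\gap}{{\rm gap}}
\newcommand{\one}{{\bf 1}}
\newcommand{\done}{\hfill$\Box$}

\title{The Price of Memorization under MixUp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MixUp is equivalent to a form of directional adversarial training (DAT), and it is observed to resist memorization. We determine how much resistance it provides when nothing is assumed about the architecture. Let $n$ examples be drawn from any distribution with a density on $\R^d$, $d\ge3$, and let the mixing weight have any density. For losses in $[0,1]$, we prove that the worst generalization gap of the MixUp loss over all classes of $s$-bit models is
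\[
\min\left\{1,\ \frac{d-1}{d+1}\cdot\frac{s}{n\log_2 n}\right\}^2+o(1).
\]
Fitting random binary labels, which ordinarily takes one bit per example, takes asymptotically $\frac{d+1}{d-1}\log_2n$ bits per example under MixUp. The formula for the gap also holds for Untied MixUp and for policies individualized to each training pair. It comes with PAC-Bayes and mutual information bounds that remain informative beyond linear model size. The logarithmic factor is lost if the mixing weight takes finitely many values. For Gaussian inputs of growing dimension, the price per example is unbounded if and only if $d=n^{o(1)}$.
\end{abstract}

\section{Introduction}

Modern neural networks are large enough to fit labels assigned at random \cite{rethinking}. This is also the point at which the general theory of learning stops being informative. For a model that stores $s$ bits about $n$ examples, the Occam, PAC-Bayes and mutual information bounds \cite{occam,mcallester,xu} give a generalization gap of order $\sqrt{s/n}$. They say nothing once the model can spend a few bits on each example, and for ordinary training a few bits do suffice to memorize an example.

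One remedy is adversarial training \cite{goodfellow}, which asks for the correct label throughout a neighborhood of each example. Robustness of this kind is known to make memorization more expensive for essentially every architecture. Bubeck and Sellke \cite{bubeck} show, for isoperimetric data in dimension $d$, that fitting noisy labels with a bounded Lipschitz constant takes about $nd$ parameters.

Another remedy is MixUp \cite{mixup}, which trains on convex combinations of pairs of examples and was reported from the start to reduce the memorization of corrupted labels. Archambault, Mao, Guo and Zhang \cite{dat} proved that MixUp has the same expected loss as a scheme of \emph{directional adversarial training} (DAT), in which an example keeps its label while moving a random part of the way towards another example. They identified DAT with a larger family, Untied MixUp, and left open the design of policies individualized to each pair.

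Later explanations of MixUp mostly concern particular models or data. Expansions of the loss yield data-dependent regularizers \cite{carratino,howdoes}, with Rademacher bounds for generalized linear models and two-layer networks \cite{howdoes}. Benefits have been proved for linear classifiers on Gaussian classes \cite{oh} and for feature learning in two-layer networks \cite{zou}. Unrestricted models can fit the mixed data, sometimes to their harm \cite{chidambaram,overtraining}. The information-theoretic bounds for augmentation in \cite{bouyahia} apply to any architecture, but they build on the square-root bound of \cite{xu}. To our knowledge, no earlier result shows that MixUp raises the cost of memorization for all architectures at once.

It is not obvious that it should. MixUp turns $n$ points into about $n^2$ segments, but these segments contain no new information, and they have volume zero. This work addresses two questions.
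\begin{enumerate}
\item How many bits does a model need in order to overfit under MixUp?
\item How does this number depend on the policy? In particular, can an untied or individualized policy increase it?
\end{enumerate}

We answer Question 1, with the exact constant, for every input distribution with a density on $\R^d$, $d\ge3$. Put
\[
\kappa:=\frac{d+1}{d-1},\qquad s_n^*:=\kappa\, n\log_2n .
\]
With $q s^*_n$ bits, where $q\le 1$, the worst generalization gap tends to $q^2$ (Theorem \ref{thm:law}), and $s_n^*$ is a sharp threshold for fitting random labels (Theorem \ref{thm:labels}). The optimal way to overfit is simple. One rounds the examples to a grid of mesh about $n^{-2/(d-1)}$, which is just fine enough for the thickened segments to have small total volume, and stores a fraction $q$ of them as an unordered set. This captures a fraction $q^2$ of the segments. The main work is to prove that no other encoding does better (Theorem \ref{thm:tail}).

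As for Question 2, every policy with a density gives the same answer, whether it is tied, untied or individualized. The randomness of the mixing weight is nevertheless essential. If the weight takes finitely many values, as in midpoint MixUp, then $O(n)$ bits suffice again (Theorem \ref{thm:finite}). Table \ref{tab:price} shows where this places DAT.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Training scheme & Bits needed for a gap close to $1$\\
\midrule
Ordinary training & $\Theta(n)$\\
MixUp or DAT with finitely many mixing weights & $\Theta(n)$\\
MixUp, Untied MixUp or individualized DAT with a density & about $\kappa\,n\log_2 n$\\
Additive noise with a fixed density & no number suffices\\
\bottomrule
\end{tabular}
\caption{\label{tab:price} The price of memorization in fixed dimension. The two middle rows are proved here. The first is classical, and the last is the law of large numbers in $L^1$.}
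\end{table}

We also let the dimension grow. For Gaussian inputs, MixUp prevents every class of $O(n)$ bits from overfitting precisely when $d=n^{o(1)}$ (Theorem \ref{thm:gauss}).

All proofs are given in the Supplementary Materials.

\section{The Price of Memorization under MixUp}

\subsection{Models with Bounded Loss Functions}

Let $\cY$ be a finite set of labels and let $\cU:=\R^d\times\cY$. The training examples $U_i=(X_i,Y_i)$, $1\le i\le n$, are drawn i.i.d.\ from a distribution $P$ on $\cU$.

A predictor $F$ and a loss $\ell$ matter to us only through the function $g(z,y):=\ell(F(z),y)$. We therefore call any Borel function $g:\cU\to[0,1]$ a \emph{model}. After rescaling, this covers the classification error, the negative-cosine loss of \cite{dat}, and the cross-entropy loss with bounded logits.

An \emph{$s$-bit class} is a set of at most $2^s$ models, or of at most $2^s$ predictors. It may depend on $n$, on $P$ and on the training scheme, but not on the sample. Any architecture whose weights occupy $s$ bits defines such a class.

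We write $\ol$ for $1-\lambda$ and $\nu(f)$ for $\int f\,d\nu$. The Fourier transform of a measure is $\hat\nu(\xi):=\int e^{-i\xi\cdot x}d\nu(x)$, and $wP$ is the measure with density $w$ relative to $P$.

\subsection{MixUp and Directional Adversarial Training}

A \emph{policy} is a Markov kernel $\pi(d\lambda\mid u,u')$ from $\cU\times\cU$ to $[0,1]$. It may thus be individualized to the pair $u=(x,y)$, $u'=(x',y')$. We call it \emph{shared} if it does not depend on the pair, and \emph{continuous} if it has a density $p(\lambda\mid u,u')$. No regularity of $p$ is required. Define
\begin{gather*}
G_g(u,u'):=\int g(\lambda x+\ol x',\,y)\,\pi(d\lambda\mid u,u'),\\
\Le(g):=\frac1{n(n-1)}\sum_{i\ne j}G_g(U_i,U_j),\qquad \Lp(g):=\E\, G_g(U_1,U_2).
\end{gather*}
These are the DAT loss on the training set and on fresh examples.

By \cite[Theorem 4]{dat}, if $\ell$ is linear in its target, Untied MixUp with mixing density $p_0$ and weighting function $\gamma$ has expected training loss $\Le$, for the shared policy with density
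\[
\gamma(\lambda)p_0(\lambda)+\big(1-\gamma(\ol)\big)p_0(\ol).
\]
MixUp is the case $\gamma(\lambda)=\lambda$. In particular, MixUp with the Beta distribution ${\rm B}(\alpha,\alpha)$ is DAT with policy ${\rm B}(\alpha+1,\alpha)$. It is therefore enough to study DAT. Let
\[
\gap(g):=|\Lp(g)-\Le(g)|,\qquad
\Delta_n(s):=\sup_{{\cal G}:\ |{\cal G}|\le2^s}\ \E\max_{g\in{\cal G}}\gap(g).
\]
Our main results use only the following assumption.

\medskip\noindent{\bf Assumption A.} The dimension $d\ge3$, the distribution $P$ and the policy are fixed as $n\to\infty$. The input $X_1$ has a Lebesgue density $\mu$, and the policy is continuous.

\subsection{Mixing Examples That Are Only Partly Memorized}

Suppose that we condition the sample on the event that a given model overfits. The first lemma says that if this event is not too unlikely, most examples remain spread out, and two examples are nearly independent. The conditioning is in the manner of Csisz\'ar \cite{csiszar}, and the independence comes from the pinning argument of Montanari \cite{montanari} and Raghavendra and Tan \cite{rt}.

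\begin{lem}\label{lem:pin}
Let $n$ exceed an absolute constant and let $0\le\beta\le2\ln n$. Let $A\subset\cU^n$ be a permutation-invariant event of probability at least $e^{-\beta n}$. There is a random probability measure $b$ on $\cU$ with the following properties.
\begin{enumerate}
\item[(a)] $b$ is a mixture of empirical measures of samples in $A$.
\item[(b)] With probability at least $1-1/n$, for every $N>1$ we can write $b=b_1+b_2$ with $b_1,b_2\ge0$,
\[
b_1\le NP\qquad\text{and}\qquad b_2(\cU)\le\frac{\beta+1}{\ln N}+n^{-1/2}.
\]
\item[(c)] For every Borel $G:\cU^2\to[0,1]$, $\ \big|\E[G(U_1,U_2)\mid A]-\E\,(b\otimes b)(G)\big|\le n^{-1/5}$.
\end{enumerate}
\end{lem}

We think of $b_2$ as the memorized part of the sample. The other part $b_1$ is selected by the model, so it need not resemble $P$. The next lemma shows that it resembles a part of $P$. This is a version of the dense model theorem of Green and Tao \cite{gt}, with the duality proof of \cite{gowers,rttv}.

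Let $\Phi$ be a finite set of $P$-integrable functions and let $\Psi$ be the convex hull of $\Phi\cup(-\Phi)$. For $\tau>0$, call a probability measure $b$ \emph{$(\Phi,\tau)$-typical} if
\[
|b(\phi)-P(\phi)|\le\tau\ \text{ for all }\phi\in\Phi,\qquad b(\psi_+)\le P(\psi_+)+\tau\ \text{ for all }\psi\in\Psi,
\]
where $\psi_+:=\max\{\psi,0\}$. A mixture of typical measures is typical.

\begin{lem}\label{lem:dense}
(a) Let $\rho:=\E\max_{\phi\in\Phi}|\frac1n\sum_i\varepsilon_i\phi(U_i)|$, with independent random signs $\varepsilon_i$. The empirical measure is $(\Phi,\tau)$-typical with probability at least $1-4\rho/\tau$.

(b) If $b$ is $(\Phi,\tau)$-typical and $0\le b_1\le b$, there is a Borel $w:\cU\to[0,1]$ such that $|b_1(\phi)-P(w\phi)|\le2\tau$ for all $\phi\in\Phi$.
\end{lem}

The third lemma is where mixing enters. For finite signed measures $\sigma,\nu$ on $\R^d$, let $\sigma*_p\nu$ be the image of $\sigma\otimes\nu\otimes p(\lambda)d\lambda$ under $(x,x',\lambda)\mapsto\lambda x+\ol x'$. Fix a real even function $\chi\in C_c^\infty(\R)$ equal to $1$ on $[-1,1]$, and let $S(t):=\int\chi(r)e^{irt}dr$. This is a real even Schwartz function. The quantity
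\[
[\nu]_R:=\sup_{|\omega|=1,\ t\in\R}\left|\int S\big(R(\omega\cdot x-t)\big)\,d\nu(x)\right|
\]
measures the largest signed mass that $\nu$ gives to a smoothed slab of width $1/R$.

\begin{lem}\label{lem:smooth}
Let $p$ be smooth and supported in $[\eta,1-\eta]$, where $\eta>0$. There is a constant $C=C(p,\eta,d)$ such that for all $\sigma$, $\nu$ and $R>0$,
\[
\int_{R/2<|\xi|\le R}\big|\widehat{\sigma*_p\nu}\big|^2\,d\xi\ \le\ C\,[\nu]_R^2\int_{\eta R/2<|\xi|\le R}|\hat\sigma|^2\,d\xi .
\]
\end{lem}

For the fluctuation $\nu$ of an empirical measure, $[\nu]_R^2$ is about $1/(nR)$ when $R\le n$. With a fixed mixing weight the corresponding factor would be $|\hat\nu|^2$, which is about $1/n$. The extra factor $1/R$ comes from averaging over $\lambda$, much as in Kaufman's proof of the projection theorem \cite{kaufman}.

We now combine the three lemmas. For $q\ge0$, let
\[
D_q(g):=\sup\Big\{\E\big[v(U_1)v(U_2)G_g(U_1,U_2)\big]\ :\ v:\cU\to[0,1],\ P(v)\le q\Big\}.
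\]
This is the largest amount of loss carried by the pairs \emph{within} a subpopulation of mass $q$. Clearly $D_q(g)\le q^2$, and rescaling $v$ shows that
\begin{equation}\label{eq:lip}
D_{q'}(g)\le D_q(g)+2(q'-q)\qquad\text{for }q'\ge q .
\end{equation}

\begin{thm}\label{thm:tail}
Under Assumption A, for every $\epsilon>0$ there are events $\cE_n$ with $\Pr[\cE_n]\to1$ and an integer $n_0$ such that, for all $n\ge n_0$, all models $g$ and all $q\in[0,1]$,
\[
\Pr\Big[\cE_n\cap\big\{\Le(g)<\Lp(g)-D_q(g)-\epsilon\big\}\Big]\le 2^{-q s_n^*}.
\]
\end{thm}

The event $\cE_n$ does not depend on the model. On this event, deviations of the DAT loss have probability exponentially small in $n\log n$, whereas Hoeffding's inequality gives only an exponent of order $n$.

\subsection{Relationship between Model Size and Generalization}

Consider any sequence of classes with at most $(q+o(1))s_n^*$ bits, where $q<1$. Apply Theorem \ref{thm:tail} with a slightly larger $q$, take a union bound, and use (\ref{eq:lip}). For every $\epsilon>0$ we find that, with probability tending to $1$,
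\begin{equation}\label{eq:occam}
\Le(g)\ge\Lp(g)-D_q(g)-\epsilon\qquad\text{for every $g$ in the class.}
\end{equation}

To see that this cannot be improved, we store examples in a table. Let $h:=n^{-2/(d-1)}/\ln n$, let $\Gamma$ be the set of points of $h\mathbb Z^d$ of norm at most $\ln n$, and let $\tilde X_i$ be a point of $h\mathbb Z^d$ nearest to $X_i$. The \emph{tube} of two points of $\Gamma$ is the set of points within distance $\sqrt d\,h$ of the segment joining them. A \emph{table} is a subset $T\subset\Gamma\times\cY$ with at most $n$ elements, and $V(T)$ is the union of the tubes of its pairs. Let $Z:=\Lambda X_1+\overline\Lambda X_2$, where $\Lambda$ is drawn from $\pi(\cdot\mid U_1,U_2)$.

\begin{lem}\label{lem:table}
Under Assumption A, the following hold.
\begin{enumerate}
\item[(a)] For fixed $q\in(0,1]$, there are at most $2^{(q+o(1))s_n^*}$ tables with at most $qn$ elements.
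\item[(b)] $\max_T\Pr[Z\in V(T)]\to0$, where the maximum is over nonrandom tables.
\item[(c)] With probability tending to $1$, the points $\tilde X_1,\tilde X_2$ are distinct elements of $\Gamma$, their tube contains $Z$, and no other pair of indices has a tube containing $Z$.
\end{enumerate}
\end{lem}

\begin{thm}\label{thm:law}
Under Assumption A, if $s_n/s_n^*\to q\in[0,\infty]$, then
\[
\Delta_n(s_n)\longrightarrow\min\{q,1\}^2 .
\]
If $|\cY|\ge2$ and $q\le\max_y\Pr[Y_1=y]$, the limit is unchanged when the models are restricted to classification errors of classifiers.
\end{thm}

The limit depends neither on the density of the data nor on the policy. The square appears because a segment can be memorized only when both of its endpoints have been paid for. In relation to the questions raised in \cite{dat}, the theorem shows that no fixed continuous policy, untied or individualized, improves on standard MixUp in worst-case capacity control. Any advantage must come from a better population loss $\Lp$, from lower-order terms, or from the particular architecture and optimizer.

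The same constant governs the random label experiment. Let $\cY=\{0,1\}$. For a predictor $F:\R^d\to[0,1]$, define its error on the MixUp targets by
\[
{\rm Err}(F):=\frac1{n(n-1)}\sum_{i\ne j}\E_{\lambda\sim{\rm B}(\alpha,\alpha)}\big|F(\lambda X_i+\ol X_j)-(\lambda Y_i+\ol Y_j)\big| .
\]

\begin{thm}\label{thm:labels}
Fix $\alpha>0$ and $d\ge3$. Let the inputs have a density, and let the labels be fair coins independent of the inputs.
\begin{enumerate}
\item[(a)] There are classes of $(1+o(1))s_n^*$ bits for which $\min_F{\rm Err}(F)\to0$ in probability.
\item[(b)] There is $c_\alpha>0$ such that, for every $q<1$ and all classes of at most $qs_n^*$ bits, $\min_F{\rm Err}(F)\ge c_\alpha(1-q)$ with probability tending to $1$.
\end{enumerate}
\end{thm}

Theorem \ref{thm:tail} also applies to infinite classes. Let $(g_\theta)$ be a jointly measurable family of models, which may depend on $n$. In the next statement information is measured in bits.

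\begin{cor}\label{cor:info}
Under Assumption A, every learning algorithm with output $W$ satisfies
\[
\E\sqrt{\gap(g_W)}\le\frac{I(W;U_1,\dots,U_n)}{\kappa\,n\log_2n}+o(1),
\]
where the $o(1)$ term depends only on $P$ and the policy. Moreover, for every $\epsilon>0$ and every prior $\Pi_0$ (which may depend on $n$), with probability tending to $1$ all posteriors $\Pi$ satisfy
\[
\E_{\theta\sim\Pi}\sqrt{\gap(g_\theta)}\le\frac{\KL(\Pi\|\Pi_0)}{\kappa\,n\log_2n}+\epsilon .
\]
\end{cor}

Since $\gap\le\sqrt{\gap}$, these are also bounds on the gap itself. They tend to zero whenever the information is $o(n\log n)$, while the bounds of \cite{mcallester,xu} require $o(n)$.

In practice one minimizes the MixUp loss over $K$ independent draws of a pair $i\neq j$ and a weight $\lambda$, and one cares about the risk $P(g)$ on unmixed examples. Let ${\rm tv}(\alpha)$ be the total variation distance between $P$ and the law of $(Z,Y_1)$ under the policy ${\rm B}(\alpha+1,\alpha)$.

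\begin{cor}\label{cor:risk}
Let $d\ge3$ and let the inputs have a density. Let $\hat g$ minimize the sampled ${\rm B}(\alpha,\alpha)$ MixUp loss, for a target-linear loss, over a class ${\cal G}$ of at most $(q+o(1))s_n^*$ bits, where $q<1$. If $K/(n\log n)\to\infty$, then for every $\epsilon>0$, with probability tending to $1$,
\[
P(\hat g)\le\min_{g\in{\cal G}}P(g)+q^2+2\,{\rm tv}(\alpha)+\epsilon .
\]
Furthermore ${\rm tv}(\alpha)\to0$ as $\alpha\to0$.
\end{cor}

Thus slightly more than $\log n$ epochs of freshly mixed examples already give the full effect.

\subsection{Policies with Finitely Many Mixing Weights}

One might attribute the factor $\log n$ to the large number of pairs. The next result shows that the pairs alone do not produce it. It adapts the classical observation that a single sinusoid can fit arbitrary labels \cite{vapnik}. Let $F_\xi(z):=2\,{\rm dist}(\xi z^{(1)},\mathbb Z)$, where $\xi\in\R$ and $z^{(1)}$ is the first coordinate of $z$.

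\begin{thm}\label{thm:finite}
Let the inputs have a density, and let the policy be shared and supported on a finite set $\Lambda_0\subset[0,1]$. For every $\epsilon\in(0,1)$ there is a constant $C$ such that:
\begin{enumerate}
\item[(a)] $\liminf_n\Delta_n(Cn)\ge1-\epsilon$;
\item[(b)] if $\cY=\{0,1\}$, there are $Cn$-bit classes of predictors $F_\xi$ which, with probability tending to $1$, contain a predictor with $|F_\xi(\lambda X_i+\ol X_j)-(\lambda Y_i+\ol Y_j)|\le\epsilon$ for all $i,j$ and all $\lambda\in\Lambda_0$.
\end{enumerate}
\end{thm}

Ordinary training is the case $\Lambda_0=\{1\}$, and midpoint MixUp is the case $\Lambda_0=\{1/2\}$. Spreading either weight over an arbitrarily short fixed interval changes the price from $O(1)$ to $\kappa\log_2n$ bits per example.

\subsection{Growing Dimension}

So far the dimension has been fixed. For Gaussian inputs we can say exactly how fast it may grow before the price per example becomes bounded.

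\begin{thm}\label{thm:gauss}
Fix $\cY$ and a shared continuous policy. For each $n$, let the inputs be nondegenerate Gaussian vectors in $\R^{d_n}$, with an arbitrary conditional distribution of the labels. Then $\Delta_n(Cn)\to0$ for every constant $C$ if and only if $\ln d_n/\ln n\to0$.
\end{thm}

\section{Concluding Remarks}

Viewing MixUp as DAT makes it possible to measure its strength as a regularizer without reference to an architecture. In fixed dimension it charges $\frac{d+1}{d-1}\log_2n$ bits for each memorized example, and the charge is the same for every continuous policy.

The results are asymptotic and concern the worst class of a given size. The $o(1)$ terms depend on the distribution and may decay slowly, so we make no numerical claim about image benchmarks. Three cases remain open: dimension $d=2$, data supported on a curved submanifold, and the exact order of the price when $d\to\infty$ with $d=n^{o(1)}$. Policies that adapt to the model during training are also outside our analysis.

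\clearpage
\section*{Supplementary Materials}

\subsection*{Proof of Lemma \ref{lem:pin}:}

In this proof information is measured in nats, and all expectations are under $Q:=P^n(\cdot\mid A)$. The law $Q$ is exchangeable, and its density relative to $P^n$ is at most $e^{\beta n}$. Let $f_k$ be the density of $U_1^k=(U_1,\dots,U_k)$ relative to $P^k$, and for $0\le k<n$ let
\[
c_k:=\E\,\KL\big(Q(U_{k+1}\in\cdot\mid U_1^k)\,\|\,P\big)\ge0 .
\]
The chain rule gives $\sum_kc_k=\KL(Q\|P^n)\le\beta n$. By exchangeability we may replace $U_{k+1}$ by $U_{k+2}$ in the definition of $c_k$, so
\[
c_{k+1}-c_k=I(U_{k+1};U_{k+2}\mid U_1^k)\ge0 .
\]
With $m:=\lceil\sqrt n\rceil$, it follows that $c_m\le\beta n/(n-m)$. Hence for some $k<m$,
\begin{equation}\label{eq:pin}
I(U_{k+1};U_{k+2}\mid U_1^k)\le c_m/m\le4n^{-1/2}\ln n .
\end{equation}
Let $a$ be the conditional law of $U_{k+1}$ given $U_1^k$, and put
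\[
b:=\frac1n\sum_{i\le k}\delta_{U_i}+\Big(1-\frac kn\Big)a .
\]
This is the conditional expectation of the empirical measure given $U_1^k$, which proves (a).

By (\ref{eq:pin}) and the inequalities of Pinsker and Jensen, the expected total variation distance between $a\otimes a$ and the conditional law of $(U_{k+1},U_{k+2})$ is at most $n^{-1/4}\sqrt{2\ln n}$. The distance between $a\otimes a$ and $b\otimes b$ is at most $2k/n\le2n^{-1/2}$. Together with exchangeability, this proves (c).

With probability at least $1-1/n$ we have $f_k(U_1^k)\ge1/n$. In that case the conditional density of the other $n-k$ examples is at most $ne^{\beta n}$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Therefore
\[
\KL(a\|P)\le\frac{\beta n+\ln n}{n-k}\le\beta+\frac12 .
\]
Let $f:=da/dP$. Since $t\ln t\ge-1/2$ for $t\ge0$, we have $a(f>N)\ln N\le\KL(a\|P)+1/2\le\beta+1$. Taking $b_1$ to be $(1-k/n)a$ restricted to $\{f\le N\}$ proves (b). \done

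\subsection*{Proof of Lemma \ref{lem:dense}:}

(a) Let $P_n$ be the empirical measure. We use symmetrization and the contraction principle \cite[Chapter 4]{lt}. The latter says that composing every function of a class with a $1$-Lipschitz map does not increase the expected supremum of the Rademacher sum. Hence
\[
\E\sup_{\psi\in\Psi}(P_n-P)(\psi_+)\le2\,\E\sup_{\psi\in\Psi}\frac1n\sum_i\varepsilon_i\psi_+(U_i)\le2\,\E\sup_{\psi\in\Psi}\frac1n\sum_i\varepsilon_i\psi(U_i)=2\rho .
\]
The supremum on the left is nonnegative because $0\in\Psi$. Symmetrization also gives $\E\max_\phi|(P_n-P)(\phi)|\le2\rho$. Now apply Markov's inequality to both quantities.

(b) The vectors $(P(w\phi))_{\phi\in\Phi}$ with $0\le w\le1$ form a convex set in $\R^\Phi$. Suppose that it misses the $\ell_\infty$ ball of radius $2\tau$ around $(b_1(\phi))_\phi$. A separating linear functional, normalized in $\ell_1$, gives $\psi\in\Psi$ with
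\[
b_1(\psi)-2\tau\ge\sup_wP(w\psi)=P(\psi_+).
\]
This contradicts $b_1(\psi)\le b(\psi_+)\le P(\psi_+)+\tau$. \done

\subsection*{Proof of Lemma \ref{lem:smooth}:}

Fix a unit vector $\omega$ and define two functions on $\R$ by
\[
f(t):=\hat\sigma(t\omega)\,\one\{\eta R/2<t\le R\},\qquad k(t):=\hat\nu(t\omega)\,\chi(t/R).
\]
For $R/2<r\le R$, the substitution $t=\lambda r$ gives
\[
\widehat{\sigma*_p\nu}(r\omega)=\int p(\lambda)\,\hat\sigma(\lambda r\omega)\,\hat\nu(\ol r\omega)\,d\lambda=\frac1r\int p(t/r)\,f(t)\,k(r-t)\,dt .
\]
The function $p\circ\exp$ is smooth and compactly supported. By Fourier inversion there is an integrable $m$ with $p(\lambda)=\int m(v)\lambda^{iv}dv$ for all $\lambda>0$. Writing $f_v(t):=t^{iv}f(t)$, we obtain
\[
\widehat{\sigma*_p\nu}(r\omega)=\frac1r\int m(v)\,r^{-iv}\,(f_v*k)(r)\,dv ,
\]
where $*$ is ordinary convolution. For every $t_0\in\R$,
\[
\left|\int k(t)e^{it_0t}dt\right|=R\left|\int S\big(R(\omega\cdot x-t_0)\big)d\nu(x)\right|\le R\,[\nu]_R .
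\]
Plancherel's theorem therefore gives $\|f_v*k\|_2\le R[\nu]_R\|f\|_2$. By Minkowski's inequality and $1/r\le 2/R$,
\[
\int_{R/2}^R\big|\widehat{\sigma*_p\nu}(r\omega)\big|^2dr\le4\|m\|_1^2\,[\nu]_R^2\int_{\eta R/2}^R|\hat\sigma(t\omega)|^2dt .
\]
On these ranges $r^{d-1}\le R^{d-1}\le(2/\eta)^{d-1}t^{d-1}$. Integrating over $\omega$ completes the proof. \done

\subsection*{Proof of Theorem \ref{thm:tail}:}

We may assume $\epsilon\le1$. Constants $C$ and $o(1)$ terms below depend on $P$, the policy and $\epsilon$, but not on $g$ or $q$. Put
\[
\delta:=\epsilon/30,\qquad N:=n^{\kappa-\delta},\qquad\tau:=n^{-1/2}(\ln n)^2 .
\]
Note that $1<\kappa\le2$, because $d\ge3$.

\paragraph{Step 1: simplifying the policy.}
We approximate $p$ in $L^1(P\otimes P\otimes d\lambda)$ by a function
\[
p^\circ(\lambda\mid u,u')=\sum_{k,l}\one_{B_k}(u)\,\one_{B_l}(u')\,p_{kl}(\lambda).
\]
Here the $B_k\subset\cU$ are finitely many disjoint Borel sets. On $B_k$ the label has a constant value $y_k$, and $|x|\le M$ and $\mu(x)\le M$ for a constant $M$. The $p_{kl}$ are nonnegative, smooth and supported in some $[\eta,1-\eta]$ with $\eta>0$. To obtain $p^\circ$, approximate $p$ by a nonnegative simple function on product sets, pass to a common partition that separates the labels, discard the part where $|x|>M$ or $\mu(x)>M$, and smooth in $\lambda$.

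Choose $p^\circ$ so that $H(u,u'):=\int|p-p^\circ|\,d\lambda$ satisfies $\E H(U_1,U_2)<\epsilon/5$. Define $G^\circ$ as $G_g$ with $p^\circ$ in place of $p$. Then $0\le G^\circ\le C$ and $|G^\circ-G_g|\le H$.

For a signed measure $\sigma$ on $\cU$, let $\sigma^k$ be its restriction to $B_k$, regarded as a measure on $\R^d$. Then
\begin{equation}\label{eq:cells}
(\sigma\otimes\nu)(G^\circ)=\sum_{k,l}\int g(z,y_k)\,d\big(\sigma^k*_{p_{kl}}\nu^l\big)(z).
\end{equation}
Each $P^k$ has Lebesgue density at most $M$ and is supported in the ball of radius $M$.

\paragraph{Step 2: the event $\cE_n$.}
Let $J(t):=1/(1+t^2)$. Let $\Phi^*$ consist of the constant $1$ and the products of each $\one_{B_k}$ with the functions
\[
\cos(\xi\cdot x),\qquad\sin(\xi\cdot x),\qquad\sqrt R\,S\big(R(\omega\cdot x-t)\big),\qquad\sqrt n\,J\big(n(\omega\cdot x-t)\big),
\]
where $|\xi|\le n$, $1\le R\le n$, $|\omega|=1$ and $t\in\R$. All one-dimensional projections of $P^k$ have density at most $C$. Hence every $\phi\in\Phi^*$ satisfies $P(\phi^2)\le C$ and $|\phi|\le C\sqrt n$.

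The functions with $|t|>M+n$ are uniformly $O(n^{-2})$. The others depend on their parameters in an $n^{O(1)}$-Lipschitz way in the supremum norm. So $\Phi^*$ has a subset $\Phi$ of size $n^{O(1)}$ that is $1/n$-dense in this norm. By Bernstein's inequality, the quantity $\rho$ of Lemma \ref{lem:dense} is at most $Cn^{-1/2}\ln n=o(\tau)$.

Let $\cE_n$ be the event that the empirical measure is $(\Phi,\tau)$-typical and that the average of $H(U_i,U_j)$ over $i\ne j$ is at most $\epsilon/5$. This event is permutation invariant. By Lemma \ref{lem:dense}(a) and the law of large numbers for U-statistics, $\Pr[\cE_n]\to1$.

\paragraph{Step 3: conditioning.}
Suppose, for a contradiction, that
\[
A:=\cE_n\cap\{\Le(g)<\Lp(g)-D_q(g)-\epsilon\}
\]
has probability greater than $2^{-qs_n^*}$. Apply Lemma \ref{lem:pin} with $\beta=\kappa q\ln n\le2\ln n$, and fix an outcome $b=b_1+b_2$ for which part (b) holds. Then $b$ is $(\Phi,\tau)$-typical, $b_1\le NP$, and
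\[
b_2(\cU)\le\frac{\kappa q}{\kappa-\delta}+o(1)\le q+2\delta+o(1).
\]
Take $w$ from Lemma \ref{lem:dense}(b) and let $v:=1-w$. Each of the three signed measures
\begin{equation}\label{eq:nu}
\nu\in\{\,b-P,\ \ b_1-wP,\ \ b_2-vP\,\}
\end{equation}
satisfies $|\nu|\le b+P$. The third is the difference of the first two, so each satisfies $|\nu(\phi)|\le3\tau+2/n\le4\tau$ for all $\phi\in\Phi^*$. Taking $\phi=1$ shows that $P(v)\le q+3\delta$ for large $n$.

\paragraph{Step 4: the Fourier estimate.}
Let $\nu$ be as in (\ref{eq:nu}), let $\sigma\in\{b_1,P,vP\}$, and let $\tilde p$ be one of the functions $p_{kl}(\lambda)$ or $p_{kl}(\ol)$. We claim that for all indices $i,j$ of sets in the partition,
\begin{equation}\label{eq:claim}
\|\sigma^i*_{\tilde p}\nu^j\|_{\rm TV}=o(1).
\end{equation}

First, the definition of $\Phi^*$ gives
\begin{equation}\label{eq:flat}
|\widehat{\nu^j}(\xi)|\le C\tau\quad(|\xi|\le n),\qquad\quad[\nu^j]_R^2\le\frac{C\tau^2}{\min\{R,n\}}\quad(R\ge1).
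\end{equation}
Only the case $R>n$ needs an argument. There we use $|S(Rt)|\le CJ(nt)$ and $|\nu^j|\le b^j+P^j$. The integral of $J(n(\omega\cdot x-t))$ is at most $C/n$ under $P^j$, and hence at most $C/n+4\tau/\sqrt n$ under $b^j$. Both are at most $C\tau/\sqrt n$.

Second,
\begin{equation}\label{eq:diffuse}
\int_{\R^d}|\widehat{\sigma^i}|^2\le CN,\qquad\quad\int_{|\xi|\le R}|\widehat{\sigma^i}|^2\le C(1+\tau^2R^d)\quad(R\le n).
\end{equation}
For $P$, $vP$ and $wP$, the integral over $\R^d$ is at most $C$ by Plancherel's theorem. The measure $b_1^i$ has mass at most $1$ and density at most $MN$, which gives the first bound for $b_1$. The second follows from $b_1=wP+(b_1-wP)$ and (\ref{eq:flat}).

We now bound the integral of $|\widehat{\sigma^i*_{\tilde p}\nu^j}|^2$. The ball $|\xi|\le1$ contributes at most $C\tau^2$ by (\ref{eq:flat}). To the rest we apply Lemma \ref{lem:smooth} with $R=2,4,8,\dots$. Each of the $O(\ln n)$ annuli with $R\le n$ contributes at most
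\[
C\tau^2\Big(1+\min\{N/R,\ \tau^2R^{d-1}\}\Big)\le C\tau^2+C\tau^{2(d+1)/d}N^{(d-1)/d}.
\]
Here we bounded the minimum by the geometric mean with weights $(d-1)/d$ and $1/d$, in which $R$ cancels. Since $\kappa(d-1)=d+1$, the last term is $n^{-\delta(d-1)/d}$ up to a constant and a power of $\ln n$. This is the step that determines $\kappa$.

The sets $\{\eta R/2<|\xi|\le R\}$ have bounded overlap, so the annuli with $R>n$ contribute in total at most
\[
C\tau^2N/n=C(\ln n)^4\,n^{\kappa-2-\delta}\le C(\ln n)^4\,n^{-\delta}.
\]
Thus $\sigma^i*_{\tilde p}\nu^j$ has a density whose squared $L^2$ norm is $O(n^{-\delta/2})$. It is supported in the ball of radius $M$, so (\ref{eq:claim}) follows from the Cauchy--Schwarz inequality.

\paragraph{Step 5: conclusion.}
Expanding both sides verifies the identity
\begin{align*}
&(b\otimes b-b_2\otimes b_2)-(P\otimes P-vP\otimes vP)\\
&\qquad=b_1\otimes(b-P)+(b_1-wP)\otimes P+(b_2-vP)\otimes b_1+vP\otimes(b_1-wP).
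\end{align*}
Each term on the right has the form $\sigma\otimes\nu$ or $\nu\otimes\sigma$ with $\sigma,\nu$ as in Step 4. Exchanging the two factors amounts to replacing $\lambda$ by $\ol$. By (\ref{eq:cells}) and (\ref{eq:claim}), each term integrates $G^\circ$ to $o(1)$. Since $(b_2\otimes b_2)(G^\circ)\ge0$,
\begin{align*}
(b\otimes b)(G^\circ)&\ge\E\big[(1-v(U_1)v(U_2))\,G^\circ(U_1,U_2)\big]-o(1)\\
&\ge\Lp(g)-D_{q+3\delta}(g)-\epsilon/5-o(1)\\
&\ge\Lp(g)-D_q(g)-2\epsilon/5-o(1),
\end{align*}
where the expectation is under $P\otimes P$ with $v$ fixed, and the last line uses (\ref{eq:lip}).

This holds for a set of outcomes $b$ of probability at least $1-1/n$, and $(b\otimes b)(G^\circ)\ge0$ always. By Lemma \ref{lem:pin}(c), the same lower bound holds for $\E[G^\circ(U_1,U_2)\mid A]$. By exchangeability and the definition of $\cE_n$, we have $\E[H(U_1,U_2)\mid A]\le\epsilon/5$. Therefore
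\[
\E[\Le(g)\mid A]=\E[G_g(U_1,U_2)\mid A]\ge\Lp(g)-D_q(g)-3\epsilon/5-o(1).
\]
For $n$ larger than some $n_0$ independent of $g$ and $q$, this contradicts the definition of $A$. \done

\subsection*{Proof of Lemma \ref{lem:table}:}

(a) We have $|\Gamma\times\cY|=n^{2d/(d-1)+o(1)}=n^{1+\kappa+o(1)}$. The number of subsets with at most $qn$ elements is at most $(e|\Gamma\times\cY|/(qn))^{qn}=n^{(\kappa+o(1))qn}$.

(b) A tube has volume at most $Ch^{d-1}\ln n$. So any union of at most $n^2$ tubes has volume at most $\upsilon_n:=C(\ln n)^{2-d}$, which tends to $0$. Given $U_1$, the pair $(X_2,\Lambda)$ has a density, and for $\lambda<1$ the map $x'\mapsto\lambda X_1+\ol x'$ is affine and invertible. Hence the conditional law of $Z$ given $U_1$ is absolutely continuous. The same holds given $U_2$. By dominated convergence,
\begin{equation}\label{eq:ac}
\E\sup_{V:\ {\rm vol}(V)\le\upsilon_n}\Pr[Z\in V\mid U_i]\longrightarrow0\qquad(i=1,2).
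\end{equation}
This implies (b).

(c) With probability tending to $1$, the points $\tilde X_1,\tilde X_2$ are distinct and lie in $\Gamma$, and then their tube contains $Z$. Let $V_2$ be the union of the tubes of those pairs of indices that omit $2$ and whose rounded points lie in $\Gamma$. It is a function of $(U_i)_{i\ne2}$, and its volume is at most $\upsilon_n$. The conditional law of $Z$ given $(U_i)_{i\ne2}$ depends only on $U_1$, so $\Pr[Z\in V_2]\to0$ by (\ref{eq:ac}). The same argument applies to the pairs that omit $1$. Every pair other than $\{1,2\}$ omits $1$ or $2$. \done

\subsection*{Proof of Theorem \ref{thm:law}:}

The upper bound is trivial for $q\ge1$. For $q<1$, apply (\ref{eq:occam}) to the class consisting of all $g$ and $1-g$ with $g\in{\cal G}$, and use $D_q\le q^2$. This gives $\limsup_n\E\max_{g\in\cal G}\gap(g)\le q^2$ for every sequence of classes, hence $\limsup_n\Delta_n(s_n)\le q^2$.

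For the lower bound we may assume $q>0$. Fix $0<q'<\min\{q,1\}$. For each table $T$ with at most $q'n$ elements, let $g_T(z,y):=\one\{z\notin V(T)\}$. By Lemma \ref{lem:table}(a) these models form an $s_n$-bit class for large $n$, and by Lemma \ref{lem:table}(b) we have $\Lp(g_T)\to1$ uniformly in $T$. With probability tending to $1$ we can select $\lfloor q'n\rfloor$ indices $i$ with $\tilde X_i\in\Gamma$. Let $T$ consist of the corresponding $(\tilde X_i,Y_i)$. The segment between any two selected inputs lies in $V(T)$, so $\Le(g_T)\le1-q'^2+o(1)$. Hence $\liminf_n\Delta_n(s_n)\ge q'^2$, and we let $q'$ increase to $\min\{q,1\}$.

For the last assertion, let $y_0$ be a most likely label and let $y_1\ne y_0$. Let $g_T$ now be the classification error of the classifier that predicts $y_0$ on $V(T)$ and $y_1$ elsewhere. Then $\Lp(g_T)\to\Pr[Y_1\ne y_1]$ uniformly in $T$. Since $q'<\Pr[Y_1=y_0]$, with probability tending to $1$ the selected examples can all be taken with label $y_0$. On pairs of selected examples the loss is then $0$, whereas the constant classifier $y_1$ has loss $1$. By Lemma \ref{lem:table}(c) and exchangeability, the two classifiers agree on the mixed inputs of all other pairs, except on a part whose expected weight in $\Le$ is $o(1)$. So $\E\,\Le(g_T)=\Pr[Y_1\ne y_1]-q'^2+o(1)$. \done

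\subsection*{Proof of Theorem \ref{thm:labels}:}

(a) For a table $T$, define a predictor $F_T$ as follows. Suppose that $z$ lies in the tube of exactly one pair $\{(x,y),(x',y')\}\subset T$ with $x\ne x'$. Let $\lambda'x+\overline{\lambda'}x'$ be the point of their segment nearest to $z$, and put $F_T(z):=\lambda'y+\overline{\lambda'}y'$. Otherwise put $F_T(z):=0$. By Lemma \ref{lem:table}(a), these predictors form a class of $(1+o(1))s_n^*$ bits.

Let $T$ consist of all $(\tilde X_i,Y_i)$ with $\tilde X_i\in\Gamma$. Apply Lemma \ref{lem:table}(c) with the policy ${\rm B}(\alpha,\alpha)$. With probability tending to $1$, the value $F_T(Z)$ is computed from the pair $\{1,2\}$. Projection onto a segment is $1$-Lipschitz, so in that case
\[
|\lambda'-\Lambda|\le\sqrt d\,h/|\tilde X_1-\tilde X_2|,
\]
which tends to $0$ in probability. Hence $\E\,{\rm Err}(F_T)=\E|F_T(Z)-(\Lambda Y_1+\overline\Lambda Y_2)|\to0$.

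(b) Let $\vartheta>0$ be the mass that ${\rm B}(\alpha,\alpha)$ gives to $[3/4,1]$. Take as the DAT policy the distribution ${\rm B}(\alpha,\alpha)$ conditioned on this interval. To a predictor $F$ associate the classification error $g$ of the classifier $\one\{F\ge1/2\}$. If $\lambda\ge3/4$, the MixUp target is within $1/4$ of $Y_i$. A classification error therefore forces $F$ to miss the target by at least $1/4$, and ${\rm Err}(F)\ge\vartheta\,\Le(g)/4$.

The label $Y_1$ is a fair coin independent of $(Z,U_2)$, and $g(z,0)+g(z,1)=1$. So for every $v$ in the definition of $D_q$,
\[
\E\big[(1-v(U_1)v(U_2))\,g(Z,Y_1)\big]\ge\E\big[(1-v(U_2))\,g(Z,Y_1)\big]=\frac{1-P(v)}2\ge\frac{1-q}2 .
\]
Thus $\Lp(g)-D_q(g)\ge(1-q)/2$. Now (\ref{eq:occam}) with $\epsilon=(1-q)/4$ proves the claim with $c_\alpha=\vartheta/16$. \done

\subsection*{Proof of Corollary \ref{cor:info}:}

Fix $\epsilon'>0$, take $\cE_n$ from Theorem \ref{thm:tail}, and let $\zeta(g):=\one_{\cE_n}\sqrt{(\gap(g)-\epsilon')_+}$. Applying the theorem to $g$ and $1-g$ gives $\Pr[\zeta(g)>q]\le2\cdot2^{-qs_n^*}$ for $q\in[0,1]$. Since $\zeta\le1$, integration gives $\E\,2^{s_n^*\zeta(g)}\le1+2s_n^*$ for every fixed $g$.

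We use the Donsker--Varadhan inequality $Q(f)\le\KL(Q\|Q_0)+\log_2Q_0(2^f)$. Taking for $Q$ the joint law of $W$ and the sample, and for $Q_0$ the product of its marginals, gives
\[
s_n^*\,\E\,\zeta(g_W)\le I(W;U_1,\dots,U_n)+\log_2(1+2s_n^*).
\]
By Markov's inequality, with probability at least $1-1/n$ we have $\E_{\theta\sim\Pi_0}2^{s_n^*\zeta(g_\theta)}\le n(1+2s_n^*)$. In that case every $\Pi$ satisfies
\[
s_n^*\,\E_{\theta\sim\Pi}\,\zeta(g_\theta)\le\KL(\Pi\|\Pi_0)+\log_2\big(n(1+2s_n^*)\big).
\]
Both claims follow, since $\sqrt{\gap}\le\zeta+\sqrt{\epsilon'}+1-\one_{\cE_n}$ and $\epsilon'$ is arbitrary. \done

\subsection*{Proof of Corollary \ref{cor:risk}:}

Given the sample, the sampled MixUp loss is an average of $K$ independent terms $\lambda g(z,Y_i)+\ol g(z,Y_j)$, where $z=\lambda X_i+\ol X_j$. These terms lie in $[0,1]$ and have mean $\Le(g)$. By Hoeffding's inequality and a union bound, the sampled loss differs from $\Le$ by $o(1)$ in probability, uniformly on ${\cal G}$.

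Let $g^*$ minimize $P(g)$ on ${\cal G}$. The variance of $\Le(g^*)$ is $O(1/n)$. Together with (\ref{eq:occam}), this gives $\Lp(\hat g)\le\Lp(g^*)+q^2+\epsilon$ with probability tending to $1$. The inequality follows because $|\Lp(g)-P(g)|\le{\rm tv}(\alpha)$ for every model $g$.

Translations and dilations act continuously on $L^1(\R^d)$. So for each $x'$, the law of $(\lambda X_1+\ol x',Y_1)$ tends to $P$ in total variation as $\lambda\to1$. As $\alpha\to0$, the distribution ${\rm B}(\alpha+1,\alpha)$ concentrates at $1$. Dominated convergence gives ${\rm tv}(\alpha)\to0$. \done

\subsection*{Proof of Theorem \ref{thm:finite}:}

Let $\iota(t):=(\lambda t,\ol t)_{\lambda\in\Lambda_0}\bmod1$, and let $\mathbb H$ be the closure of $\iota(\R)$ in the torus, with the maximum metric. This is a compact group. All its open balls of radius $\epsilon/4$ have the same Haar measure $c>0$.

Write $x_i$ for the first coordinate of $X_i$. Along the curve $\xi\mapsto(\iota(\xi x_i))_{i\le n}$, a nontrivial character of $\mathbb H^n$ equals $\exp(2\pi i\,\xi\sum_ja_jx_j)$, where the $a_j$ are not all zero and are integer combinations of the numbers $\lambda,\ol$ with $\lambda\in\Lambda_0$. There are countably many such vectors $(a_j)$, and $(x_j)$ has a density. So almost surely all the sums $\sum_ja_jx_j$ are nonzero. By Weyl's criterion, if $\xi$ is uniform on $[B,2B]$, the law of $(\iota(\xi x_i))_i$ then tends to Haar measure on $\mathbb H^n$ as $B\to\infty$.

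Given real numbers $t_1,\dots,t_n$ determined by the sample, call $\xi$ \emph{good} if $\iota(\xi x_i)$ is within distance less than $\epsilon/4$ of $\iota(t_i)$ for all $i$. The lower limit of the probability that $\xi$ is good is at least $c^n$. Draw a list of $\lceil nc^{-n}\rceil$ independent values of $\xi$. By Fatou's lemma, for all sufficiently large $B$ (depending on $n$) the list contains a good value with probability at least $1-2e^{-n}$. Take such a $B\ge n$, and fix a list that achieves this probability over the sample. It defines a class of $O(n)$ bits.

For good $\xi$, the number $\xi(\lambda x_i+\ol x_j)$ is within $\epsilon/2$ of $\lambda t_i+\ol t_j$ modulo $1$. Taking $t_i=Y_i/2$ proves (b).

For (a), take $t_i=0$ and $g_\xi(z,y):=\one\{F_\xi(z)>\epsilon\}$. Then $\Le(g_\xi)=0$ for good $\xi$. The variable $Z^{(1)}$ has a density, so by the Riemann--Lebesgue lemma $\xi Z^{(1)}\bmod1$ tends in law to the uniform distribution as $\xi\to\infty$. Hence $\Lp(g_\xi)\to1-\epsilon$ uniformly over $\xi\ge n$. \done

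\subsection*{Proof of Theorem \ref{thm:gauss}:}

Mixing commutes with affine maps, so we may assume that the inputs have the standard Gaussian law $\mathsf N$ on $\R^d$, $d=d_n$. Put $r_\lambda:=(\lambda^2+\ol^2)^{1/2}$, $c:=\lambda/r_\lambda$ and $c':=\ol/r_\lambda$.

\paragraph{A dimension-free smoothing estimate.}
For $f,f'\in L^2(\mathsf N)$ and independent standard Gaussian vectors $X,X'$, let
\[
T_\lambda(f,f')(z):=\E\big[f(X)f'(X')\mid cX+c'X'=z\big].
\]
Norms of functions are taken in $L^2(\mathsf N)$. Clearly $\|T_\lambda(f,f')\|\le\|f\|\|f'\|$.

Let $f_j$ be the Hermite component of $f$ of degree $j$. It corresponds to a symmetric $j$-tensor $A_j$ with $\|f_j\|^2=j!\,|A_j|^2$. The generating functions $e_a(x):=\exp(a\cdot x-|a|^2/2)$ satisfy $T_\lambda(e_a,e_{a'})=e_{ca+c'a'}$. Comparing coefficients shows that $T_\lambda(f_j,f'_l)$ is the Hermite polynomial of degree $j+l$ whose tensor is the symmetrization of $c^jc'^lA_j\otimes A'_l$. Symmetrization does not increase the norm, so
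\[
\|T_\lambda(f_j,f'_l)\|^2\le\binom{j+l}{j}c^{2j}c'^{2l}\,\|f_j\|^2\|f'_l\|^2 .
\]
For $j+l=m\ge1$, these coefficients are the probabilities of a binomial distribution with mean $mc^2$ and variance at most $m$. The triangle inequality, followed by Cauchy--Schwarz with weights $1+m(c^2-j/m)^2$, gives
\[
\|T_\lambda(f,f')_m\|^2\le2\sum_{j=0}^m\frac{\|f_j\|^2\,\|f'_{m-j}\|^2}{1+m(c^2-j/m)^2}.
\]
Let $p^\circ\ge0$ be bounded and supported in $[\eta,1-\eta]$. On this interval the derivative of $c^2$ with respect to $\lambda$ is $2\lambda\ol/r_\lambda^4$, which is bounded below. So the integral of $p^\circ(\lambda)/(1+m(c^2-j/m)^2)$ is $O(m^{-1/2})$, uniformly in $j$. Summing over $m>D$, we obtain
\begin{equation}\label{eq:hermite}
\int p^\circ(\lambda)\sum_{m>D}\|T_\lambda(f,f')_m\|^2\,d\lambda\le C(p^\circ)\,D^{-1/2}\,\|f\|^2\|f'\|^2 .
\end{equation}

\paragraph{Sufficiency.}
Suppose that $d=n^{o(1)}$, and fix $C>0$ and $\epsilon>0$. Put $\beta:=C+1$ and $N:=e^{(\beta+1)/\epsilon}$. Choose $p^\circ\le p$ as above with $\int(p-p^\circ)\le\epsilon$, and define $G^\circ$ as $G_g$ with $p^\circ$ in place of $p$. Let $D$ be a large constant, chosen below.

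Let $\Phi$ consist of the products of the indicator of a label with an orthonormal Hermite polynomial of degree at most $D$. Then $|\Phi|\le|\cY|(d+1)^D=n^{o(1)}$. Also $P(\phi^2)\le1$ on $\Phi$, so $\rho\le\sqrt{|\Phi|/n}$. With $\tau:=n^{-1/4}$, the event $\cE_n$ that the empirical measure is $(\Phi,\tau)$-typical has probability tending to $1$.

Suppose that $A:=\cE_n\cap\{\Le(g)>\Lp(g)+5\epsilon\}$ has probability at least $e^{-\beta n}$ for some model $g$. Take $b=b_1+b_2$ from Lemma \ref{lem:pin}(b), so that $b_2(\cU)\le\epsilon+o(1)$, and take $w$ from Lemma \ref{lem:dense}(b). For $\sigma\in\{b_1,wP\}$, let $f^{\sigma,y}\le N$ be the density, relative to $\mathsf N$, of the part of $\sigma$ with label $y$. Then
\[
(\sigma\otimes\sigma)(G^\circ)=\sum_{y,y'}\int p^\circ(\lambda)\,\big\langle g(r_\lambda\,\cdot\,,y),\ T_\lambda(f^{\sigma,y},f^{\sigma,y'})\big\rangle\,d\lambda .
\]
By (\ref{eq:hermite}), we can choose $D$, depending only on $p^\circ,N,|\cY|$ and $\epsilon$, so that the components of $T_\lambda$ of degree above $D$ contribute at most $\epsilon/2$ in absolute value. The remaining components depend only on the components of the densities of degree at most $D$. For the two choices of $\sigma$, these differ in norm by at most $2\tau\sqrt{|\Phi|}=o(1)$. Hence
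\[
(b\otimes b)(G_g)\le(b_1\otimes b_1)(G^\circ)+3\epsilon+o(1)\le(wP\otimes wP)(G^\circ)+4\epsilon+o(1)\le\Lp(g)+4\epsilon+o(1).
\]
This holds with probability at least $1-1/n$. By Lemma \ref{lem:pin}(c), $\E[\Le(g)\mid A]\le\Lp(g)+4\epsilon+o(1)$, which is a contradiction for large $n$, uniformly in $g$. So $\Pr[A]<e^{-\beta n}$ for every model $g$. A union bound over the models $g$ and $1-g$ from a $Cn$-bit class gives $\limsup_n\Delta_n(Cn)\le5\epsilon$.

\paragraph{Necessity.}
Suppose that $d\ge n^\vartheta$ along a subsequence, for some $\vartheta>0$. Fix an odd integer $k>4/\vartheta$, let $\Theta(z):=(z/|z|)^{\otimes k}$, and put $\mathsf m:=\sum_i\Theta(X_i)$. With probability tending to $1$, all entries of the matrix $(X_i\cdot X_j/d)$ are within $O(\sqrt{\ln n/d})$ of those of the identity. Fix such a sample. Since $n^2(\ln n/d)^{k/2}\to0$, we have $|\mathsf m|^2\le2n$ and, uniformly in $i\ne j$ and $\lambda$,
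\[
\big\langle\mathsf m,\ \Theta(\lambda X_i+\ol X_j)\big\rangle=c^k+c'^k+o(1)\ge2^{-k}.
\]

For a $k$-tensor $\Xi$, let $g_\Xi(z,y):=\one\{\langle\Xi,z^{\otimes k}\rangle\le0\}$. As $k$ is odd and $Z$ has a symmetric law, $\Lp(g_\Xi)\ge1/2$ for every $\Xi$.

Let $t:=2^{k+1}$. If $\Xi$ is Gaussian with mean $t\mathsf m$ and identity covariance, then at each mixed training input $g_\Xi=1$ with probability at most that of a standard normal variable falling below $-2$, which is less than $1/8$. So $\Le(g_\Xi)\le1/4$ with probability at least $1/2$. The likelihood ratio with respect to a centered Gaussian tensor has second moment $e^{t^2|\mathsf m|^2}$. By the Cauchy--Schwarz inequality, the same event has probability at least $\frac14e^{-2t^2n}$ when $\Xi$ is centered.

A list of $\lceil4ne^{2t^2n}\rceil$ independent centered tensors, drawn independently of the sample, therefore contains one with $\gap(g_\Xi)\ge1/4$ with probability tending to $1$. Some fixed list does at least as well, and it is a class of $O(n)$ bits. Hence $\limsup_n\Delta_n(Cn)\ge1/4$ for some $C$. \done

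\end{document}
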